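# THE POSITIVE ALGORITHM CAN FAIL ON AN ANALYTIC, STRICTLY MONOTONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the limits of the convergence theory for the positive algorithm of Monteiro, Pang, and Wang. Their unifying theorem asserts that, for an s-regular function, every accumulation point of the iterates solves the nonlinear complementarity problem (NCP). This assertion is shown to be false. For every choice of the parameters of the algorithm, a starting point and a coercive real-analytic function $F$ on $\mathbb R^3$ are constructed, with bounded and everywhere positive definite Hessian, such that the iterates for the NCP $(\nabla F)$ have infinitely many accumulation points and none is a solution. For a second such function they have no accumulation point, although the problem has a unique solution. On the other hand, the residuals of the iterates are always bounded, and the theorem is valid for bounded sequences, for positive accumulation points, and in dimension one.

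**Key words.** complementarity problems, interior-point methods, s-regularity, counterexamples

**AMS subject classifications.** 90C33, 90C51, 65K05

## 1. Introduction

The notion of s-regularity originates in the work of Pang and Gabriel [9], who used it to identify the limit points of the NE/SQP method as solutions of the nonlinear complementarity problem (NCP). Monteiro, Pang, and Wang [7] carried it over to an interior-point method, the positive algorithm. Their aim was a convergence theory that needs neither monotonicity nor a $P_0$-property.

The analysis in [7] has two branches. If the penalty parameter is increased finitely often, the residuals tend to zero [7, Thm. 5.1]. Otherwise, every s-regular accumulation point *of the iterates at which the parameter is increased* is a solution [7, Thm. 5.7]. These results are combined in [7, Thm. 5.9], which asserts that for an s-regular function *every* accumulation point is a solution. Two questions are then left open. One, raised by a referee, asks when an accumulation point exists. The other asks whether the residuals can tend to infinity.

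The two branches do not cover the iterates that lie between successive increases of the parameter. The main purpose of this paper is to show that this gap cannot be filled. For every choice of the parameters, the conclusion of [7, Thm. 5.9] fails, from a suitable starting point, on the optimality conditions of a strictly convex program in three variables. The objective is real analytic and coercive, and its Hessian is bounded and positive definite everywhere. The same hypotheses also fail to ensure that an accumulation point exists. We complement the examples by proving that the residuals are always bounded, and that two features of the first example are unavoidable: the parameter is increased at points that tend to infinity, and the accumulation points lie on the boundary of the orthant.

Several failures of related methods are known. The closest precedent is Leyffer's counterexample [4] to the convergence of the penalty interior-point algorithm for programs with equilibrium constraints. Wächter and Biegler [10] gave a nonconvex program that defeats a class of interior-point methods. Mascarenhas [5] showed that affine scaling can fail with a very long step, and Ben Gharbia and Gilbert [2] showed that the Newton-min method without a line search can cycle on a P-matrix problem. The convex counterexamples of Bolte and Pauwels [3] have an arbitrary finite order of smoothness. For analytic objectives, by contrast, strong descent conditions force a sequence with an accumulation point to converge [1]. We know of no earlier counterexample to [7, Thm. 5.9].

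As in [3] and [6], we prescribe derivatives along a sequence of points and then interpolate; analyticity is obtained by Whitney's smoothing scheme [11]. The geometry is specific to the positive algorithm. The residual is constant on a coordinate axis and decreases in a feasible transversal direction. The iterates travel in and out along this axis while the transversal coordinate is too small for the algorithm to exploit. Between two such passages they make a distant excursion, during which the penalty parameter is increased and that coordinate is made smaller still.

## 2. Preliminaries

For a continuously differentiable $f:\mathbb R^n\to\mathbb R^n$, the NCP $(f)$ asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Put
$$H(x)=\min(x,f(x)),\qquad \theta(x)=\tfrac12\|H(x)\|^2,\qquad u(x)=A(x)H(x).$$
Here the $i$th column of $A(x)$ is $\nabla f_i(x)$ if $f_i(x)<x_i$, and is the coordinate vector $e^i$ otherwise. We write $X=\operatorname{diag}(x)$ and $e=(1,\dots,1)^T$.

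The parameters of the algorithm are $\zeta>n$, $\delta>0$, $c_0>0$, and $\sigma,\alpha,\rho\in(0,1)$. For $x>0$ with $\theta(x)>0$, define
$$\psi_c(x)=c\log\theta(x)+\zeta\log(\theta(x)+e^Tx)-\sum_i\log x_i$$
and $w_c=\gamma_cu+b$, where
$$\gamma_c=\frac c\theta+\frac{\zeta}{\theta+e^Tx},\qquad b=\frac{\zeta e}{\theta+e^Tx}-X^{-1}e .$$
These are the normalizations that make $w_c$ the gradient of $\psi_c$ wherever $H$ is smooth, as the descent argument in [7] requires.

An iteration at $(x,c)$ proceeds as follows. If $\|w_c(x)\|\le\delta$, then $c$ is doubled and $x$ is kept; we call this an *update*. Otherwise one solves
$$(A(x)A(x)^T+X^{-2})\,d=-w_c(x).$$
The first trial stepsize is $\alpha\sup\{\tau:x+\tau d\ge0\}$, or $1/\|d\|$ if the supremum is infinite. It is multiplied by $\rho$ until
$$\psi_c(x+\tau d)-\psi_c(x)<\sigma\tau\,w_c(x)^Td, \tag{1}$$
and $x+\tau d$ is the next iterate.

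A vector $x\ge0$ is *s-regular* if some $d$ satisfies the following conditions, in which $\ell_i=f_i(x)+\nabla f_i(x)^Td$:

- $x_i+d_i=0$ if $x_i<f_i(x)$ or $x_i=f_i(x)=0$;
- $\ell_i=0$ if $f_i(x)<x_i$ and $x_i>0$;
- $x_i+d_i\ge0$ and $\ell_i\ge0$ if $f_i(x)<x_i=0$;
- $x_i+d_i\le0$ and $\ell_i\le0$ if $f_i(x)=x_i>0$.

The function $f$ is s-regular if every $x\ge0$ is. This holds whenever $\nabla f(x)$ is a P-matrix for all $x\ge0$, in particular when it is positive definite; see [7, Prop. 5.8] and the discussion following it.

## 3. Some auxiliary functions

In §§3–5 we take $n=3$, fix the parameters, and put $a=1-\alpha$. Points are written $x=(s,t,y)$. Given a smooth function $F$, we write $f=\nabla F$ and $\Theta=\frac12\|f\|^2$. Every iterate we construct will satisfy $f(x)<x$, so that $\theta=\Theta$ and $A=\nabla^2F$ there.

Let $\varphi(v)=2v^2-2\log(1+v^2)$. Then
$$\varphi'(v)=\frac{4v^3}{1+v^2},\qquad 0\le\varphi''(v)=\frac{4(3v^2+v^4)}{(1+v^2)^2}\le12v^2 .$$
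We have $\varphi'(v)\le2v$ on $[0,1]$, while $\varphi'(v)\ge2v$ and $\varphi''(v)\ge4$ for $v\ge1$. Define
$$q(s,t)=1-s+s^2-st+t^2+\varphi(s+t),\qquad N=q^2(\|\nabla q\|^2-1).$$
Then $q\ge2/3$, and $\nabla^2q$ is bounded with eigenvalues at least one. For $s,t\ge0$ with $s+t\ge1$,
$$q_s\ge3s,\qquad q_t\ge s+4t,\qquad q_{st}\ge3. \tag{2}$$
For $s=0$ and $0\le t\le1$,
$$q_s\le t-1,\qquad q_t\ge2t,\qquad \tfrac12\partial_t\|\nabla q\|^2=1+5t+\varphi'+\varphi''\,(2\varphi'+t-1)>0, \tag{3}$$
where the last inequality uses $12t^2(1-t)\le3t$. Moreover,
$$q(0,0)=1,\qquad \nabla q(0,0)=(-1,0),\qquad q_s(0,1)=0,\qquad \nabla N(0,0)=(-4,2).$$

Our basic function is
$$F_0(s,t,y)=r=\sqrt{q(s,t)^2+y^2}.$$
It is analytic and coercive, and
$$\nabla F_0=\frac{(qq_s,\;qq_t,\;y)}{r},\qquad \tfrac12\|\nabla F_0\|^2=\frac12+\frac{N}{2r^2}. \tag{4}$$
Its Hessian is
$$\frac qr\operatorname{diag}(\nabla^2q,0)+\frac{vv^T}{r^3},\qquad v=(y\nabla q,-q).$$
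This matrix is positive semidefinite, with determinant at least $q^4/r^5$. It is bounded, because a positive function with bounded Hessian satisfies $\|\nabla q\|^2=O(q)$. Hence $F=F_0$ satisfies
$$\inf_{x\in\mathbb R^3}\ \exp(\|x\|)\,\lambda_{\min}(\nabla^2F(x))>0. \tag{5}$$

Perturbations will be measured by
$$\|h\|_*=\sup_{x\in\mathbb R^3}\ \exp(\|x\|)\,\big(|h(x)|+\|\nabla h(x)\|+\|\nabla^2h(x)\|\big).$$
Those that are small in this norm preserve (5). For $0<R\le\infty$, let
$$U_R=\{x\in\mathbb C^3:\|\operatorname{Re}x\|<R,\ \|\operatorname{Im}x\|<1\}.$$

We next select the future accumulation points. Choose $\beta>1$ so close to one that
$$\beta-1<\alpha,\qquad 1-a\beta^2>\sigma\big(\alpha+2(\beta-1)^2/\alpha\big). \tag{6}$$
For $j\in\mathbb Z$, put $y_j=3\beta^{|j-1/4|}$ and $p^j=(0,0,y_j)$. These points are distinct. As $j$ increases, they come in from infinity and then go out again. Also put
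$$\eta_j=\frac{y_{j+1}}{y_j}-1,\qquad g_j=\frac1{1+y_j^2},\qquad \mu_j=1+y_j^2g_j^2 .$$
Then $|\eta_j|\le\beta-1$, $g_{j+1}\le\beta^2g_j$, and $\mu_j\le2$.

**Proposition 3.1.** *There is a function $F_1$ satisfying (5) such that:*

(a) *$F_1-F_0$ extends holomorphically to $U_\infty$, and $\|F_1-F_0\|_*<\infty$;*

(b) *$F_1=F_0$ on the plane $s=0$, and $\nabla F_1=\nabla F_0$ on the two lines $s=0$, $t\in\{0,1\}$;*

(c) *for $F=F_1$, the function $g(y)=\partial_t\Theta(0,0,y)$ satisfies*
$$g(y_j)=g_j,\qquad y_jg'(y_j)=-\mu_j\eta_jg_j/\alpha\qquad(j\in\mathbb Z).$$

*Proof.* Since $\sum_j1/y_j<\infty$, the product $S(y)=\prod_j(1-y/y_j)$ is entire and has at most exponential growth. Put $S_j(y)=S(y)/((y-y_j)S'(y_j))$. This entire function equals one at $y_j$ and vanishes at every other $y_i$. Let $F_1=F_0+\sum_jT_j$, where
$$T_j(x)=\kappa_j\,st(1-t)(y-y_j)\,S_j(y)^2\exp\big(-\lambda_j(x-p^j)^T(x-p^j)\big).$$

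Fix any real $\kappa_j$ and let $\lambda_j\to\infty$. The factor before the exponential is $O(\|x-p^j\|^3)$ near $p^j$, so $\|T_j\|_*=O(\lambda_j^{-1/2})$. Also, $T_j\to0$ uniformly on $U_{y_j-2}$. Sufficiently large $\lambda_j$ therefore give (a) and (5), and allow termwise differentiation. Statement (b) is immediate.

On the axis $s=t=0$ we have $f=(-1,0,y)/r$ with $r^2=1+y^2$. Hence
$$g(y)=r^{-2}-r^{-1}\sum_i\partial_s\partial_tT_i(0,0,y).$$
At $y_j$ the sum has value zero and derivative $\kappa_j$, whatever the $\lambda_i$ are. So the $\kappa_j$ can be chosen first, in such a way that (c) holds. ∎

Let $\mathcal F$ be the class of functions $F$ that satisfy (5), satisfy (a) in place of $F_1$, and agree with $F_1$ up to second derivatives on the plane $s=0$. For every $F\in\mathcal F$,
$$f(0,0,y)=\frac{(-1,0,y)}{\sqrt{1+y^2}},\qquad \Theta(0,0,y)=\tfrac12,\qquad f_1(0,1,y)=0. \tag{7}$$
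By (4) and (a), the following limits hold as $y\to\infty$, in the $C^1$ sense on bounded sets of $(s,t)$:
$$yf_1\to qq_s,\qquad yf_2\to qq_t,\qquad f_3\to1,\qquad y^2(2\Theta-1)\to N. \tag{8}$$
Consequently, for fixed $s,t>0$,
$$y\,f^Tb\to\zeta-1-qq_s/s-qq_t/t. \tag{9}$$

Fix an integer power $L$ of $1/a$ with $L\ge\max(2,8\zeta/\delta)$. Then $\|b(x)\|\le\delta/4$ whenever $x\ge Le$. Let $\Gamma$ be the directed polygonal path
$$(L,L)\to(L,1)\to(0,1)\to(0,0).$$

**Definition.** A number $Y\ge L$ is a *good level* for $F\in\mathcal F$ if the following hold on $\Gamma\times\{Y\}$:

1. The derivative of $\Theta$ along each closed leg of $\Gamma$ is negative.
2. On all three legs, $0<f_2/t<1$ and $f_3<Y$. On the first two, $0<f_1/s<1$. On the third, $f_1/(1-t)<0$.
3. At $(L,L,Y)$, we have $f^T(\frac54\delta e^2-b)>0$.

By (7), the quotients extend continuously to the endpoints where their denominators vanish. The inequalities are required there as well.

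**Lemma 3.2.** *For $F\in\mathcal F$, every sufficiently large $Y$ is good. A good level $Y$ remains good for every member of $\mathcal F$ whose gradient and Hessian are sufficiently close to those of $F$ on $\Gamma\times\{Y\}$.*

*Proof.* By (2) and (3), the derivative of $N$ along each leg is negative. The same inequalities show that $qq_t/t$, $qq_s/s$, and $qq_s/(1-t)$ have the required signs and are bounded away from zero on the relevant legs. Since $C^1$ convergence gives uniform convergence of the quotients, conditions 1 and 2 follow from (8). By (9), $Y$ times the expression in condition 3 has a limit of at least $\frac54\delta L-\zeta>0$.

The second assertion holds because all the conditions are strict inequalities on compact sets. ∎

## 4. Controlling the iterates

We call an iteration from $x$ to $x'$ a *full step* if it is not an update, its first trial stepsize is accepted, and
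$$f(x)<x,\qquad f(x')<x',\qquad \tfrac12<\Theta(x')<\Theta(x). \tag{10}$$
A full step depends on $F$ only through $f(x)$, $f(x')$, and $\nabla^2F(x)$.

To *steer* at $x$ is to run the algorithm with $\nabla^2F(x)$ replaced by a symmetric positive definite matrix of norm at most one, leaving the values of $f$ unchanged. Section 5 will realize these replacements by an actual function.

A pair $(x,x')$ of positive vectors is *steerable* if (10) holds, $\min_ix_i'/x_i=a$, and for some $\omega>0$ the vector $\bar w=-\omega X^{-2}(x'-x)$ satisfies
$$\|\bar w\|>\delta,\qquad f(x)^T(\bar w-b(x))>0. \tag{11}$$
Note that (11) holds for all large $\omega$ whenever
$$f(x)^TX^{-2}(x'-x)<0. \tag{12}$$

**Lemma 4.1.** *Let $(x,x')$ be steerable. For all sufficiently large $c$, one can steer at $x$ so that the algorithm makes a full step to $x'$, with $w_c(x)\to\bar w$ as $c\to\infty$. The threshold for $c$ is uniform over nearby pairs with $\min_ix'_i/x_i=a$.*

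*Proof.* Write $f=f(x)$ and $\Delta=x'-x$. If $f^Tv>0$, the matrix
$$G(v)=\frac{vv^T}{f^Tv}+I-\frac{ff^T}{\|f\|^2}$$
is symmetric positive definite and satisfies $G(v)f=v$. Apply the implicit function theorem, with parameters $(x,x',\gamma_c^{-2})$, to
$$v=\bar w-b-\omega\gamma_c^{-2}G(v)^2\Delta .$$
For large $c$ this equation has a solution $v$, and $v\to\bar w-b$.

Steer with $A=G(v)/\gamma_c$, which tends to zero. Then
$$w_c=v+b=-\omega(A^2+X^{-2})\Delta.$$
Thus $w_c\to\bar w$, no update occurs, and $d=\Delta/\omega$. Since $\min_i\Delta_i/x_i=-\alpha$, the first trial point is $x'$.

The left side of (1) equals $c\log(\Theta(x')/\Theta(x))+O(1)$, which tends to $-\infty$. The right side is $\sigma w_c^T\Delta$, which is bounded. So the trial is accepted. All these estimates are locally uniform in $(x,x')$. ∎

Steering makes a large change in the Hessian, so we cannot use it infinitely often in a bounded region. The next lemma shows that none is needed near the points $p^j$.

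**Lemma 4.2.** *Let $F\in\mathcal F$, $i\le j$, and $\varepsilon>0$. For each sufficiently small $t_0>0$, the following holds whenever $s_0>0$ and $1/c$ are sufficiently small.*

*Started at $(s_0,t_0,y_i)$, the algorithm makes $j-i$ full steps without steering. The successive points satisfy $f(x)<x$ and lie within $\varepsilon$ of $p^i,\dots,p^j$. The last of them, $z(s_0,1/c)$, has second coordinate $a^{j-i}t_0$.*

*The map $z$ extends continuously to a neighborhood of $(0,0)$ in $\mathbb R^2_+$, with $z(s_0,0)>0$ for $s_0>0$. At the point $z(0,0)$ we have $s=0$, $f_1<0$, $f_2<t$, $f_3<y$, and $\Theta>\frac12$.*

*Proof.* We write the iteration in a form that remains meaningful for $s=0$ and for $\nu=1/c=0$. With $A=\nabla^2F(x)$, put
$$W=\frac{X\nabla\Theta}{\Theta}+\nu\Big(\frac{\zeta X(\nabla\Theta+e)}{\Theta+e^Tx}-e\Big),\qquad D=-(I+XA^2X)^{-1}W.$$
Where $D$ has a negative component, put $E=\alpha D/\max_m(-D_m)$.

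Suppose that $x>0$, $f(x)<x$, and $\nu>0$. Then $W=\nu Xw_c$ and $d=cXD$, and the first trial point is $x^+=x+XE$. If also $f(x^+)<x^+$, condition (1) reads
$$\log\frac{\Theta(x^+)}{\Theta(x)}+\nu\Big[\zeta\log\frac{\Theta(x^+)+e^Tx^+}{\Theta(x)+e^Tx}-\sum_m\log(1+E_m)\Big]<\sigma W^TE. \tag{13}$$
All these expressions are continuous in $(x,\nu)$, including at $s=0$ and $\nu=0$.

Set $s=\nu=0$, and let $t\downarrow0$ and $y\to y_l$. By (7),
$$\Theta(0,t,y)=\tfrac12+tg(y)+O(t^2),$$
and this expansion may be differentiated. Differentiating the first identity in (7) gives $\|Ae^3\|=g_l$ at $p^l$. Hence Proposition 3.1(c) yields
$$\Theta W/t\to g_l\,(0,\,1,\,-\mu_l\eta_l/\alpha),\qquad I+XA^2X\to\operatorname{diag}(1,1,\mu_l).$$
Since $|\eta_l|<\alpha$, the second component of $D$ is eventually negative and strictly smallest. Thus $E_2=-\alpha$ and $E\to(0,-\alpha,\eta_l)$. So $x^+=(0,at,y^+)$ with $y^+\to y_{l+1}$.

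After multiplication by $\Theta/t$, the two sides of (13) tend to
$$ag_{l+1}-g_l\qquad\text{and}\qquad-\sigma g_l(\alpha+\mu_l\eta_l^2/\alpha).$$
By (6), the first is strictly smaller. Hence (13) holds, and $\Theta$ decreases.

At these points $\Theta>\frac12$, $f_1<0$, and $f_3<y$. By Proposition 3.1(b), $f_2/t\to2/\sqrt{1+y_l^2}<1$.

It follows by induction that, for small $t_0$, all the required strict inequalities hold along the $j-i$ steps with $s_0=\nu=0$. Fix such a $t_0$. By continuity, the inequalities persist for small $s_0$ and $\nu$. No update occurs, because $Xw_c=W/\nu$ and $W$ stays away from zero. Positive coordinates remain positive, because $E\ge-\alpha e$. ∎

We now join a passage along the axis to a distant excursion.

**Proposition 4.3.** *Let $F\in\mathcal F$, and let $Y=y_{-m}$ be a good level, where $m\ge1$. Let $j\in\{m,-m\}$, $\varepsilon>0$, and $\bar c>0$. There is a finite steered run that starts at $(L,L,Y)$ with penalty parameter $\bar c$ and has the following properties.*

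(a) *It consists of updates at the starting point followed by full steps.*

(b) *It ends at $(L,L,Y')$, where $Y'=y_{-m'}>2Y$ is a good level and $\Theta(L,L,Y')<\frac12+\varepsilon$.*

(c) *Steering is used only at points with $Y/2<y<Y'$.*

(d) *It passes within $\varepsilon$ of each of $p^{-m},\dots,p^j$, and all its other points have $y\ge Y$.*

*Proof.* By (2), we may fix $\Lambda>1$ such that $\Lambda^2N(L/a,t)>N(L,L)$ for $0\le t\le1$. Decrease $\varepsilon$, if necessary, so that points within $\varepsilon$ of $p^j$ have $Y/2<y<2Y$. We choose $t_0$, $Y'$, $s_0$, and $c$, in this order.

*Choice of $t_0$.* Let $t_0<1$ be a power of $a$ that is small enough for Lemma 4.2 with $i=-m$ and satisfies $1/t_0>\zeta+2\delta(1+\Lambda)$. Let $z$ be the map given by that lemma, and put $t'=a^{j+m+1}t_0$.

*Choice of $Y'$.* For $Y'=y_{-m'}$ with $m'$ large, put
$$x'=(L/a,\;t',\;Y'/\Lambda),\qquad x''=(L,L,Y').$$
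By Lemma 3.2 and (8), we may assume that $Y'$ is good, that $Y'/\Lambda>2Y$, that $f(x)<x$ at both points, and that
$$\tfrac12<\Theta(x'')<\Theta(x')<\min\{\Theta(z(0,0)),\ \tfrac12+\varepsilon\}.$$
For the pair $(x',x'')$, take $\omega=2\delta t'^2/(L-t')\le2\delta$. Then $\bar w_1>0$, $\bar w_2=-2\delta$, and $x_3'\bar w_3=-\omega(\Lambda-1)$. By (8) and (9), as $m'\to\infty$,
$$x_3'\,f^T(\bar w-b)\to qq_s\Big(\bar w_1+\frac aL\Big)+qq_t\Big(\frac1{t'}-2\delta\Big)-\omega(\Lambda-1)+1-\zeta .$$
Here $qq_s>0$ and $qq_t>1$ by (2), so the limit is positive by the choice of $t_0$. Fix $m'$ so large that $(x',x'')$ is steerable.

*Choice of $s_0$.* Let $s_0$ be a small power of $a$. At level $y=Y$, consider the route
$$(L,L)\to(L,1)\to(s_0,1)\to(s_0,t_0),$$
traversed by moves that each multiply one coordinate by $a$.

On the first two legs, goodness and (7) give (10). They also show that $f_i>0$ for the coordinate $x_i$ being reduced, which gives (12). On the last leg the number of moves does not depend on $s_0$. The same inequalities therefore follow by continuity from the third leg of $\Gamma$; the inequality $f_1<s_0$ at $(s_0,1)$ is supplied by the second leg. So every move is steerable. By condition 3, the first move is steerable with $\bar w=\frac54\delta e^2$.

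Next consider the pair $(z(s_0,0),x')$. For small $s_0$ it satisfies (10), and its smallest coordinate ratio is $a$, attained by $t$. As $s_0\downarrow0$, the first coordinate $s$ of $z(s_0,0)$ tends to zero, while $f_1$ tends to a negative number. The term $f_1(L/a-s)/s^2$ in (12) thus tends to $-\infty$, and the other two terms stay bounded. Fix $s_0$ so small that this pair is steerable and Lemma 4.2 applies.

*Choice of $c$.* Take $c=2^l\bar c$ with $l$ large. Lemmas 4.1 and 4.2 give full steps along the route, then to $z(s_0,1/c)$, then to $x'$, and finally to $x''$. The step from $z(s_0,1/c)$ uses the uniformity in Lemma 4.1.

It remains to check that the algorithm raises the parameter from $\bar c$ to exactly $c$ at the starting point. Keep the matrix chosen there for $c$. For $c'\le c/2$,
$$w_{c'}=(1-\lambda)b+\lambda w_c,\qquad\lambda=\gamma_{c'}/\gamma_c .$$
For large $c$ we have $0<\lambda\le2/3$ and $\delta<\|w_c\|<1.3\,\delta$. Since $\|b\|\le\delta/4$, it follows that $\|w_{c'}\|<\delta$. Hence exactly $l$ updates occur. ∎

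## 5. The counterexamples

We first show that finitely many steering matrices can be realized within $\mathcal F$.

**Lemma 5.1.** *Let $F\in\mathcal F$ and $R,\varepsilon>0$. Let $Z$ be a finite set of positive vectors, let $Z'\subseteq Z\cap\{y>R+2\}$, and let $K$ be a compact set disjoint from $Z'$. For each $p\in Z'$, let $A_p$ be symmetric positive definite with $\|A_p\|\le1$. Then there is $\tilde F\in\mathcal F$ such that:*

(a) *$\nabla\tilde F=\nabla F$ on $Z$, $\nabla^2\tilde F=\nabla^2F$ on $Z\setminus Z'$, and $\nabla^2\tilde F(p)=A_p$ for $p\in Z'$;*

(b) *$|\tilde F-F|<\varepsilon$ on $\mathbb R^3\cup U_R$, and the gradient and Hessian of $\tilde F-F$ have norm less than $\varepsilon$ on $K$;*

(c) *$\sup\|\nabla^2\tilde F\|\le\max(1,\sup\|\nabla^2F\|)+\varepsilon$, the suprema being over $\mathbb R^3$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For small $\tau>0$, put $\chi_p(x)=\chi(-\tau\log\|x-p\|)$, with $\chi_p(p)=1$, and let
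$$h(x)=\tfrac12\sum_{p\in Z'}\chi_p(x)\,(x-p)^T\big(A_p-\nabla^2F(p)\big)(x-p).$$
For small $\tau$, the summands are supported in disjoint small balls. These lie in $\{s>0,\ y>R+2\}$ and miss $K\cup(Z\setminus Z')$.

The first and second derivatives of $\chi_p$ are $O(\tau/\|x-p\|)$ and $O(\tau/\|x-p\|^2)$. Hence, uniformly on the ball about $p$,
$$\nabla^2(F+h)=(1-\chi_p)\nabla^2F(p)+\chi_pA_p+o(1)\qquad(\tau\to0).$$
Fix $\tau$ so small that $|h|<\varepsilon/2$ and that $F+h$ satisfies (5), (a), and (c) with $\varepsilon/2$.

To restore analyticity, put $\phi=h/s^3$, a smooth function with compact support, and let
$$\phi_\lambda(x)=(\lambda/\pi)^{3/2}\int_{\mathbb R^3}\exp\big(-\lambda(x-\xi)^T(x-\xi)\big)\,\phi(\xi)\,d\xi .$$
This function is entire. As $\lambda\to\infty$, it converges to $\phi$ uniformly on $\mathbb R^3$, together with its derivatives. At distance $\varrho\ge1$ from the support, it and its derivatives are $O(\lambda^{3/2}\exp(-\lambda\varrho^2))$. Thus $\|s^3\phi_\lambda-h\|_*\to0$.

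For $x\in U_R$ and $\xi$ in the support, $\operatorname{Re}(x-\xi)^T(x-\xi)\ge3$. So $s^3\phi_\lambda\to0$ uniformly on $U_R$.

By Hermite interpolation, there are polynomials $P_\lambda$ of fixed degree, with coefficients tending to zero, such that $\phi_\lambda+P_\lambda\exp(-x^Tx)$ agrees with $\phi$ up to second derivatives on $Z$. For large $\lambda$, the function
$$\tilde F=F+s^3\big(\phi_\lambda+P_\lambda\exp(-x^Tx)\big)$$
has all the stated properties. The factor $s^3$ preserves the derivatives up to order two on the plane $s=0$. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $\zeta>3$, $\delta>0$, $c_0>0$, and $\sigma,\alpha,\rho\in(0,1)$ be arbitrary. For each of statements (a) and (b) below, there are a starting point $x^0>0$ and a coercive real-analytic function $F:\mathbb R^3\to\mathbb R$, with bounded and everywhere positive definite Hessian, such that the positive algorithm applied to $f=\nabla F$ generates an infinite sequence with $\theta(x^k)\downarrow\frac12$ for which that statement holds.*

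(a) *The accumulation points of $\{x^k\}$ are exactly the points $p^j$, $j\in\mathbb Z$. None is a solution, or even a stationary point of $\theta$ on $\mathbb R^3_+$.*

(b) *$\|x^k\|\to\infty$.*

*In both cases $f$ is s-regular, strictly monotone, and globally Lipschitzian, and the NCP $(f)$ has a unique solution.*

*Proof.* Choose a good level $Y_1=y_{-m_1}\ge10$ for $F_1$, and let $x^0=(L,L,Y_1)$. We construct functions $F_l\in\mathcal F$ by induction.

Suppose that the algorithm applied to $\nabla F_l$ reaches $(L,L,Y_l)$ from $x^0$ by updates and full steps, where $Y_l=y_{-m_l}$ is good for $F_l$. Continue with the steered run of Proposition 4.3. Use $\varepsilon=2^{-l}$, and take $j=m_l$ for statement (a) and $j=-m_l$ for statement (b). Call the final level $Y_{l+1}$. The value of $\Theta$ decreases strictly at every full step, so no point is visited twice.

Let $Z$ consist of all the points visited so far, and let $Z'$ consist of those at which the new run steers. Put $R_l=Y_l/2-2$ and
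$$K=\{x:\|x\|\le R_l\}\cup(\Gamma\times\{Y_{l+1}\}).$$
Lemma 5.1, with $R=R_l$, gives a function $F_{l+1}$ on which the algorithm performs the entire run without steering. Indeed, the earlier run uses only the value of $f$ at its final point $(L,L,Y_l)$, so changing the Hessian there does not affect it.

Take the tolerance in Lemma 5.1 to be at most $2^{-l}$. Take it also so small that $Y_{l+1}$ remains good and
$$\nabla^2F_{l+1}(x)\succeq(1-2^{-l})\nabla^2F_l(x)\qquad\text{for }\|x\|\le R_l . \tag{14}$$
This completes the induction.

Since $R_l\to\infty$, the functions $F_l-F_0$ converge locally uniformly on $U_\infty$. Hence $F=\lim F_l$ is real analytic, and all derivatives converge. By (14) and $\prod_l(1-2^{-l})>0$, its Hessian is positive definite at every point. The Hessian is bounded by Lemma 5.1(c). Since $F-F_0$ is bounded on $\mathbb R^3$, the function $F$ is coercive. Its unique minimizer on $\mathbb R^3_+$ is the unique solution of the NCP $(f)$.

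The data used by each iteration are preserved at all later stages. So the algorithm applied to $\nabla F$ performs the concatenation of all the runs. Proposition 4.3(b) gives $\theta(x^k)\downarrow\frac12$. Proposition 4.3(d) identifies the accumulation points in case (a) and gives divergence in case (b).

Finally, $f_1(p^j)<0$ by (7), so $p^j$ is not even feasible. The perturbations of $F_0$ do not change $\partial_sf_1$ or $\partial_sf_3$ on the axis, and $H_2(p^j)=0$. By (4), the directional derivative of $\theta$ at $p^j$ along the feasible direction $e^1$ is therefore $-2g_j<0$. ∎

Statement (a) disproves [7, Thm. 5.9]. Statement (b) shows that accumulation points need not exist under these hypotheses. In both cases a stopping test $\theta\le\varepsilon$ with $\varepsilon\le\frac12$ is never met.

## 6. Convergence analysis

We return to an arbitrary continuously differentiable $f$ on $\mathbb R^n$ and determine what remains valid. Besides [7, Thms. 5.1 and 5.7], stated in §1, we use [7, Prop. 2.1]: if $x^k\ge0$ converges and $h^k\to0$, then
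$$\theta(x^k+h^k)\le\theta(x^k)+u(x^k)^Th^k+o(\|h^k\|). \tag{15}$$

**Theorem 6.1.** *Let $\{x^k\}$ be an infinite sequence generated by the positive algorithm.*

(a) *For all $k$, we have $\theta(x^k)\le\exp\big(\psi_{c_0}(x^0)/(c_0+\zeta-n)\big)$.*

(b) *Suppose that $f$ is s-regular and that $\theta(x^k)$ does not tend to zero. Then there are infinitely many updates, the points at which they occur tend to infinity, and no accumulation point of $\{x^k\}$ is a positive vector.*

*Proof.* Put $\kappa=\zeta-n$ and $B=\psi_c-(c+\kappa)\log\theta$. The function $B$ does not depend on $c$. It is nonnegative, because $\theta+e^Tx$ exceeds $\theta$ and each $x_i$. Therefore
$$V_k=\frac{\psi_{c_k}(x^k)}{c_k+\kappa}=\log\theta(x^k)+\frac{B(x^k)}{c_k+\kappa}$$
increases neither in a line search nor in an update. Since $\log\theta(x^k)\le V_k\le V_0$, (a) follows.

Under the hypotheses of (b), the sequence $V_k$ must have a finite limit. By [7, Thm. 5.1], $c_k\to\infty$.

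Suppose that a subsequence of the update points converges. Along it, $\theta(x^k)\to0$ by [7, Thm. 5.7]. The inequality $\|w_{c_k}(x^k)\|\le\delta$ gives $1/x_i^k=O(c_k/\theta(x^k))$. Hence
$$\psi_{c_k}(x^k)\le(c_k-n)\log\theta(x^k)+n\log c_k+O(1).$$
This implies $V_k\to-\infty$, a contradiction.

Suppose next that a subsequence converges to some $x^*>0$. It eventually contains no updates. Also $\theta(x^*)>0$, since otherwise $V_k\to-\infty$. Pass to a further subsequence along which $A(x^k)$ converges and $u(x^k)\to u^*$. The vector $d$ in the definition of s-regularity at $x^*$ satisfies $d^Tu^*\le-2\theta(x^*)$, so $u^*\ne0$.

Write $w^k=w_{c_k}(x^k)$ and $v^k=d^k/\|d^k\|$. Since $w^k/c_k\to u^*/\theta(x^*)$, the numbers $(w^k)^Tv^k/c_k$ have a negative limit. By (1) and $V_k-V_{k+1}\to0$, the accepted step lengths $\|x^{k+1}-x^k\|$ tend to zero along the subsequence.

The first trial lengths are at least $\min(1,\alpha\min_ix_i^k)$. Thus, eventually, a trial of length $\lambda_k\to0$ is rejected. By (15) and the concavity of the logarithm,
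$$\sigma\lambda_k(w^k)^Tv^k\le\psi_{c_k}(x^k+\lambda_kv^k)-\psi_{c_k}(x^k)\le\lambda_k(w^k)^Tv^k+c_k\,o(\lambda_k).$$
Dividing by $c_k\lambda_k$ and passing to the limit contradicts $\sigma<1$. ∎

**Corollary 6.2.** *Let $f$ be s-regular, and let $\{x^k\}$ be an infinite sequence generated by the positive algorithm.*

(a) *If $\{x^k\}$ is bounded, then $\theta(x^k)\to0$. The sequence is bounded whenever $\theta$ has bounded level sets on $\mathbb R^n_+$.*

(b) *Every positive accumulation point is a solution.*

(c) *If $n=1$, every accumulation point is a solution.*

*Proof.* Statements (a) and (b) follow directly from Theorem 6.1. For (c), suppose that some accumulation point is not a solution. By Theorem 6.1(b), it must be zero, and another subsequence tends to infinity. Since $x^{k+1}\ge(1-\alpha)x^k$, the iterates enter $[1-\alpha,1]$ infinitely often. This produces a positive accumulation point, contrary to Theorem 6.1(b). ∎

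For a strongly monotone Lipschitzian function, the distance to the solution is bounded by a constant multiple of $\|H(x)\|$ [8], so Corollary 6.2(a) applies. Thus the Hessian in Theorem 5.2 cannot be made uniformly positive definite.

## 7. Some concluding remarks

We have shown that s-regularity does not ensure that the accumulation points of the positive algorithm are solutions, even for an analytic strictly convex program in three variables with a unique solution. Bounded level sets of the residual restore the conclusion and also guarantee that accumulation points exist.

Our functions and starting points depend on the parameters of the algorithm, and we do not claim failure from an open set of starting points. We also leave open whether a false accumulation point can occur when $n=2$ or when the s-regular function $f$ is polynomial.
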